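# The Complexity of Implication in Finite-Valued Logics: Dichotomies and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implication between formulae over a fixed finite set of Boolean connectives is known to be in P or coNP-complete. We study this problem for logics with any finite number of truth values. We extend the dichotomy, with a decidable criterion, to all finite matrices whose monotone submatrices are essentially two-valued. These include all two-valued and all protoalgebraic finite matrices. The dichotomy also holds for all finite matrices whose algebra lies in a congruence modular variety. For arbitrary finite matrices it fails unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$: we give a 13-valued logic whose implication problem is in P iff this inclusion holds, and is coNP-complete iff $\mathrm P=\mathrm{NP}$. For every $d\ge1$ we also give a $(3d+5)$-valued logic in which non-implication is complete for polynomial time with $O(\log^d n)$ nondeterministic bits.

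## 1. Introduction

Lewis [16] was the first to classify a decision problem of propositional logic according to the connectives that may occur in its input. His subject was satisfiability. The question whether a set $\Gamma$ of formulae implies a formula $\varphi$ was classified by Beyersdorff, Meier, Thomas, and Vollmer [2]; see [3] for a recent survey. They showed that implication is tractable if the connectives are all disjunctions, all conjunctions, or all linear, with constants allowed in each case. It is coNP-complete otherwise.

For constraint satisfaction, the Boolean dichotomy of Schaefer [20] has been extended to all finite domains by Bulatov [5] and Zhuk [21]. Dichotomies for systems of equations over finite algebras follow from their theorem [15, 18]. It is natural to ask whether the theorem of [2] extends in the same way.

Several neighbouring questions have been studied. Cadoli and Schaerf [8] analysed entailment in particular many-valued logics, and Marcelino [17] analysed a non-deterministic two-valued connective. Idziak, Kawałek, and Krzaczkowski [11] found finite algebras for which checking a single identity has intermediate complexity, assuming the Exponential Time Hypothesis and a conjecture on modular circuits. Their problem has no premises. This difference matters, because premises can often be used to name subformulae and thus to shorten an encoding. To our knowledge, the question has remained open for implication.

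This paper gives a positive and a negative answer. Theorem 4.1 extends the P versus coNP-complete dichotomy of [2] to all finite matrices whose monotone submatrices are essentially two-valued. It also yields the dichotomy for every finite matrix that is protoalgebraic, has a classical negation, or has its algebra in a congruence modular variety.

Theorem 5.1 shows that some restriction is necessary unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. It also gives, without any assumption, finite-valued logics in which non-implication is complete for each level of the hierarchy of limited nondeterminism. Under the Exponential Time Hypothesis, finite-valued implication therefore has infinitely many polynomial-time degrees.

## 2. Preliminaries

Completeness refers to polynomial-time many-one reductions. Unlike [2], we do not distinguish degrees inside P. Logarithms are binary. The class $\beta_d\mathrm P$ consists of the languages accepted in polynomial time with $O(\log^d n)$ nondeterministic bits [14], and $\mathrm{co}\beta_d\mathrm P$ consists of their complements. The Exponential Time Hypothesis (ETH) [13] implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$.

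For a relational structure $\mathbb A$, the problem $\mathrm{CSP}(\mathbb A)$ asks whether a given conjunction of atomic constraints is satisfiable in $\mathbb A$. A *polymorphism* of $\mathbb A$ is an operation that preserves all relations of $\mathbb A$ when applied coordinatewise. An operation $s$ of arity $p\ge2$ is *cyclic* if $s(a_1,\dots,a_p)=s(a_2,\dots,a_p,a_1)$ for all arguments. We use the CSP dichotomy in the following standard form.

**Theorem 2.1** ([1, 5, 7, 21]). *Let $\mathbb A$ be a finite structure with finitely many relations. If $\mathbb A$ has a cyclic polymorphism, then $\mathrm{CSP}(\mathbb A)\in\mathrm P$. If $p$ is a prime larger than the size of its domain and $\mathbb A$ has no cyclic polymorphism of arity $p$, then $\mathrm{CSP}(\mathbb A)$ is NP-complete.*

As in [2], $\mathsf V$, $\mathsf E$, and $\mathsf L$ denote the Boolean clones generated by both constants together with $\vee$, $\wedge$, and $\oplus$, respectively. We need two facts from Post's lattice [19]. A clone with both constants contains $\wedge$ and $\vee$ unless it lies in $\mathsf V$, $\mathsf E$, or $\mathsf L$. Moreover, monotone linear functions belong to $\mathsf V$.

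## 3. Finite Matrices

A *finite matrix* $\mathcal M=(A,B,D)$ consists of a finite nonempty set $A$ of truth values, a finite set $B$ of operations on $A$, and a set $D\subseteq A$ of *designated* values. Constants are treated as unary operations. Formulae are built from variables and the connectives in $B$.

An assignment *satisfies* a formula if it gives it a designated value. A *countermodel* of $(\Gamma,\varphi)$ satisfies all of $\Gamma$ but not $\varphi$, and we write $\Gamma\models\varphi$ if there is none. The setting of [2] is $A=\{0,1\}$, $D=\{1\}$.

A *subuniverse* of $A^n$ is a subset closed under $B$. A nonempty subuniverse $S$ of $A$ defines a *submatrix* with designated set $S\cap D$. A *polynomial* is an operation defined by a formula in which some variables are fixed to elements of $A$. We use the following notions.

- A *simulation* is a subuniverse $R$ of $A^2$ such that $(a,b)\in R$ and $a\in D$ imply $b\in D$. Simulations are closed under composition.
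- $\mathcal M$ is *monotone* if some reflexive simulation contains a pair $(u,e)$ with $u\notin D$ and $e\in D$. In the setting of [2], this says that all connectives are monotone.
- $\mathcal M$ is *essentially two-valued* if the partition of $A$ into $D$ and $A\setminus D$ is a congruence.
- A *lattice pair* consists of nonempty sets $S_0,S_1\subseteq A$ for which there are polynomials $\sqcap,\sqcup,q$ such that, for $i,j\in\{0,1\}$,
$$S_i\sqcap S_j\subseteq S_{\min(i,j)},\quad S_i\sqcup S_j\subseteq S_{\max(i,j)},\quad q(S_1)\subseteq D,\quad q(S_0)\cap D=\emptyset .$$

Over a fixed finite set of variables, formulae define only finitely many operations. Whenever we collect all formulae over such a set that have some property, we take one representative per operation.

Let $k=|A|$, let $p$ be the least prime above $k$, and reserve variables $\bar z=(z_1,\dots,z_k)$ and $\bar y=(y_a)_{a\in A}$. For $c\in A^k$, let $\mathbb A_c$ be the structure on $A$ that has the relation
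$$\{\bar a\in A^n\mid \gamma(c,\bar a)\in D\}$$
for each formula $\gamma(\bar z,x_1,\dots,x_n)$. Here $n\ge1$, and the listed variables need not all occur. Write $c\preceq c'$ if there is a homomorphism from $\mathbb A_c$ to $\mathbb A_{c'}$.

- The tuple $c$ is *critical* if there is a formula $\theta(\bar z)$ with $\theta(c)\notin D$ such that $c\preceq c'$ and $\theta(c')\notin D$ imply $c'\preceq c$.
- The tuple $c$ is *cyclic* if $\mathbb A_c$ has a cyclic polymorphism of arity $p$.

Let $\mathrm{Diag}_c$ be the set of formulae over $\bar z,\bar y$ that are satisfied by $\bar z\mapsto c$, $y_a\mapsto a$. A map $h$ is a homomorphism from $\mathbb A_c$ to $\mathbb A_{c'}$ iff $\bar z\mapsto c'$, $y_a\mapsto h(a)$ satisfies $\mathrm{Diag}_c$.

## 4. A Dichotomy for the Implication Problem

For a fixed finite matrix $\mathcal M$ we consider the following problem.

> *Problem:* $\mathrm{IMP}(\mathcal M)$
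>
> *Instance:* A finite set $\Gamma$ of formulae and a formula $\varphi$ over the connectives of $\mathcal M$.
>
> *Question:* Is $\Gamma\models\varphi$ true in $\mathcal M$?

A countermodel can be guessed and checked, so the problem is in coNP.

**Theorem 4.1.** *Let $\mathcal M=(A,B,D)$ be a finite matrix. Then $\mathrm{IMP}(\mathcal M)$ is*

1. *coNP-complete if $\mathcal M$ has a lattice pair or a critical tuple that is not cyclic;*
2. *in P if case 1 does not apply and every monotone submatrix of $\mathcal M$ is essentially two-valued;*
3. *solvable in time $|A|^r\cdot n^{O(1)}$ in all other cases, where $n$ is the input length and $r$ is the number of variables of the conclusion.*

*It is decidable from $\mathcal M$ which case applies.*

The P versus coNP-complete classification of [2] is a special case. If a set $B$ of Boolean functions lies in none of $\mathsf V,\mathsf E,\mathsf L$, then $\{0\},\{1\}$ is a lattice pair. Otherwise there is no lattice pair, and $x\vee y\vee z$ or $x\oplus y\oplus z$ is a polymorphism of every $\mathbb A_c$, so case 2 applies.

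The proof consists of four lemmas. The first uses the encoding of literals by pairs of variables from [2]. With more truth values, the premises may be unable to force the intended values on these variables. The proof shows that they need not do so.

**Lemma 4.2.** *If $\mathcal M$ has a lattice pair, then $\mathrm{IMP}(\mathcal M)$ is coNP-hard.*

*Proof.* Let $\delta$ be a Boolean formula in disjunctive normal form with $n$ variables, written as a binary tree of logarithmic depth. Replace the two literals of the $i$th variable by variables $x_i,x_i'$. Replace $\wedge,\vee$ by $\sqcap,\sqcup$, and apply $q$ at the root. Finally, write $y_a$ for each constant $a$ used by these polynomials. The resulting formula $\varphi$ has polynomial size.

Fix $a_0\in S_0$ and $a_1\in S_1$. Call an assignment *intended* if it maps each $y_a$ to $a$ and each $(x_i,x_i')$ to $(a_0,a_1)$ or $(a_1,a_0)$. Then $\delta$ is a tautology iff all intended assignments satisfy $\varphi$.

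For every $I\subseteq\{1,\dots,n\}$ with $|I|\le k^2$, put into $\Gamma$ all formulae over $\bar y$ and $\{x_i,x_i'\mid i\in I\}$ that every intended assignment satisfies. This takes polynomial time, since we only rename variables in finitely many fixed formulae.

If $\delta$ is not a tautology, some intended assignment is a countermodel. Now let $\delta$ be a tautology, and let $\sigma$ satisfy $\Gamma$. The pairs $(\sigma(x_i),\sigma(x_i'))$ take at most $k^2$ values. Choose one index for each value, and replace each pair of variables in $\varphi$ by the chosen pair with the same value. The resulting formula $\varphi'$ is satisfied by all intended assignments, so it is equivalent to a member of $\Gamma$. Hence $\sigma(\varphi)=\sigma(\varphi')\in D$. ∎

**Lemma 4.3.** *If some critical tuple is not cyclic, then $\mathrm{IMP}(\mathcal M)$ is coNP-hard.*

*Proof.* Let $c$ be such a tuple, and let $\theta$ witness that it is critical. Each of the finitely many cyclic operations of arity $p$ violates some relation of $\mathbb A_c$. Thus some reduct $\mathbb A$ of $\mathbb A_c$ with finitely many relations has no such polymorphism, and $\mathrm{CSP}(\mathbb A)$ is NP-complete.

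Given an instance, write each constraint as a formula $\gamma(\bar z,x_{i_1},\dots,x_{i_m})$. Let $\Gamma$ consist of these formulae and $\mathrm{Diag}_c$. A solution, extended by $\bar z\mapsto c$ and $y_a\mapsto a$, is a countermodel of $(\Gamma,\theta)$.

Conversely, let a countermodel map $\bar z$ to $c'$. Then $c\preceq c'$ and $\theta(c')\notin D$, so $c'\preceq c$. The countermodel solves the instance in $\mathbb A_{c'}$, and a homomorphism carries this solution to $\mathbb A_c$. ∎

The first algorithm has to handle constraints of unbounded arity that are given by formulae. For constraints given by automata, Bulatov, Gong, Khoussainov, and Wang [6] give algorithms for several particular kinds of polymorphisms. We use the familiar device of one auxiliary variable per subformula, but let these variables range over sets of values.

**Lemma 4.4.** *If all critical tuples are cyclic, then for each fixed formula $\theta(\bar z)$ it can be decided in polynomial time whether a given $\Gamma$ implies $\theta$.*

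*Proof.* Suppose a countermodel maps $\bar z$ to $c$. Among the tuples falsifying $\theta$, choose a $\preceq$-maximal $c'$ with $c\preceq c'$. Then $c'$ is critical, and a homomorphism from $\mathbb A_c$ to $\mathbb A_{c'}$ yields a countermodel with $\bar z\mapsto c'$. It therefore suffices to decide, for a fixed cyclic $c$, whether $\Gamma$ has a model with $\bar z\mapsto c$.

Let $\mathbb B$ be the structure on the disjoint union of $A$ and its power set with the relations
$$a\in X,\qquad c_j\in X\ \ (1\le j\le k),\qquad f(X_1,\dots,X_m)\subseteq X\ \ (f\in B),\qquad X\subseteq D.$$
Introduce a variable $X_\psi$ for each subformula $\psi$ of $\Gamma$, and impose these constraints:

- $x\in X_x$ for each variable $x$ outside $\bar z$, and $c_j\in X_{z_j}$;
- $f(X_{\psi_1},\dots,X_{\psi_m})\subseteq X_\psi$ for $\psi=f(\psi_1,\dots,\psi_m)$;
- $X_\gamma\subseteq D$ for $\gamma\in\Gamma$.

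A model gives a solution in which the sets are singletons. Conversely, in any solution the value of $\psi$ lies in $X_\psi$, by induction on $\psi$. We have thus reduced the question to $\mathrm{CSP}(\mathbb B)$.

Let $s$ be a $p$-ary cyclic polymorphism of $\mathbb A_c$. Let $Q$ be the subuniverse of $A^{p+1}$ generated by all tuples $(a_1,\dots,a_p,s(a_1,\dots,a_p))$ and $(c_j,\dots,c_j)$. Its elements are the tuples
$$\bigl(\gamma(c,\bar a^1),\dots,\gamma(c,\bar a^p),\ \gamma(c,s(\bar a^1,\dots,\bar a^p))\bigr).$$
Hence the fact that $s$ is a polymorphism is equivalent to
$$Q\cap(D^p\times A)\subseteq D^{p+1}.\tag{1}$$
Extend $s$ to sets by
$$s(X^1,\dots,X^p)=\{b\mid (a_1,\dots,a_p,b)\in Q\text{ for some }a_1\in X^1,\dots,a_p\in X^p\},$$
and let it return $\emptyset$ on tuples that mix elements and sets. The extension is cyclic, because $Q$ is invariant under rotating its first $p$ coordinates.

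The extension preserves the first two kinds of relations of $\mathbb B$ by the choice of generators, and the fourth by (1). For the third, suppose that $f(X_1^i,\dots,X_m^i)\subseteq X^i$ for all $i$, and let $b_j\in s(X_j^1,\dots,X_j^p)$ for all $j$. Applying $f$ to the $m$ witnessing tuples of $Q$ gives a witness for $f(b_1,\dots,b_m)\in s(X^1,\dots,X^p)$. By Theorem 2.1, $\mathrm{CSP}(\mathbb B)\in\mathrm P$. ∎

It remains to pass from fixed to arbitrary conclusions. We do this by moving the conclusion into the premises. Let $v$ be a further reserved variable. For $c\in A^k$ and a formula $\theta(\bar z)$, let $\Delta_{c,\theta}$ be the set of formulae over $\bar z,\bar y,v$ satisfied by
$$\bar z\mapsto c,\qquad y_a\mapsto a,\qquad v\mapsto\theta(c).$$
Call $(c,\theta)$ *sound* if $\Delta_{c,\theta}\cup\{v\}\models\theta$. Up to equivalence of formulae, there are finitely many sound pairs.

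**Lemma 4.5.** *Let $\Gamma$ and $\varphi$ contain no reserved variables. Then $\Gamma\models\varphi$ iff both of the following hold:*

(i) *$\Gamma$ implies $\varphi$ in every monotone submatrix of $\mathcal M$;*

(ii) *$\Gamma\cup\Delta_{c,\theta}[v/\varphi]\models\theta$ for every sound pair $(c,\theta)$.*

*Proof.* Both conditions are clearly necessary. Assume that they hold and that $\sigma$ is a countermodel of $(\Gamma,\varphi)$. Let $\iota$ be the substitution that replaces $x$ by $z_j$ when $\sigma(x)$ is the $j$th element of $A$. Put $\theta=\iota(\varphi)$. Let $T$ be the set of all $c\in A^k$ such that $\bar z\mapsto c$ is a countermodel of $(\iota(\Gamma),\theta)$. This set is nonempty.

For $c\in T$, let $\sigma_c$ map $\bar z$ to $c$, each $y_a$ to $a$, and each $x$ with $\iota(x)=z_j$ to $c_j$. It satisfies $\Gamma$ and gives $\varphi$ the value $\theta(c)$. So it satisfies $\Delta_{c,\theta}[v/\varphi]$ but not $\theta$, and by (ii) the pair $(c,\theta)$ is not sound.

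Choose a model $\rho$ of $\Delta_{c,\theta}\cup\{v\}$ that falsifies $\theta$, and put $c'=\rho(\bar z)$. Up to equivalence we have $\iota(\Gamma)\subseteq\Delta_{c,\theta}$, so $c'\in T$. Let $R_c$ be the subuniverse of $A^2$ generated by the pairs
$$(c_j,c_j')\ \ (1\le j\le k),\qquad (a,\rho(y_a))\ \ (a\in A),\qquad (\theta(c),\rho(v)).$$
It is a simulation because $\rho$ satisfies $\Delta_{c,\theta}$. It is also *total*, that is, every element of $A$ has a successor.

The map $c\mapsto c'$ on the finite set $T$ has a periodic point $c$. Compose the simulations along its cycle, beginning with $R_c$. Let $R$ be a positive power of this composition with $R\circ R=R$, which exists by finiteness. Then $R$ is a total transitive simulation that contains all pairs $(c_j,c_j)$. It also contains a pair $(\theta(c),e)$ with $e\in D$: start with $(\theta(c),\rho(v))$ and continue by totality.

The set $S=\{a\mid(a,a)\in R\}$ is a subuniverse. It contains all $c_j$, and hence $\theta(c)$. An infinite $R$-path from $e$ stays in $D$ and visits some element $e'$ twice. By transitivity, $e'\in S$ and $(\theta(c),e')\in R$. Thus $R\cap S^2$ shows that the submatrix $S$ is monotone. But $\sigma_c$ gives a countermodel of $(\Gamma,\varphi)$ in $S$, contrary to (i). ∎

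*Proof of Theorem 4.1.* Case 1 follows from Lemmas 4.2 and 4.3. Assume from now on that it does not apply.

In case 2 we test the conditions of Lemma 4.5. Condition (ii) is decidable in polynomial time by Lemma 4.4. For (i), let $S$ be a monotone submatrix. It has the same consequence relation as its two-element quotient, whose connectives are monotone Boolean functions. If $\wedge$ and $\vee$ were both polynomials of the quotient, then $S\setminus D,\ S\cap D$ would be a lattice pair. Hence these connectives lie in $\mathsf V$ or in $\mathsf E$, and (i) is decidable in polynomial time by [2, Theorem 4.1].

In case 3, rename the variables so that $\bar z$ does not occur. Consider the $k^r$ substitutions that map the variables of $\varphi$ into $\bar z$ and fix all other variables. The instance has a countermodel iff one of its images does. Each image of $\varphi$ is equivalent to one of finitely many fixed formulae, which can be found by evaluation. So Lemma 4.4 applies.

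Finally, the operations of a given arity that formulae or polynomials define can be computed. This makes the existence of a lattice pair decidable, and criticality is decidable by means of $\mathrm{Diag}_c$. Whether $c$ is cyclic is decided by testing (1) for each $p$-ary cyclic operation. The condition on submatrices is a finite check. ∎

A matrix is *protoalgebraic* [4] if there is a set $\Pi(x,y)$ of formulae such that all members of $\Pi(x,x)$ are tautologies and $\{x\}\cup\Pi(x,y)\models y$. It suffices to have an implication that satisfies $x\to x$ and modus ponens.

**Corollary 4.6.** *Let $\mathcal M=(A,B,D)$ be a finite matrix. Each of the following conditions implies that case 1 or case 2 of Theorem 4.1 applies, so that $\mathrm{IMP}(\mathcal M)$ is in P or coNP-complete.*

(a) *$\mathcal M$ is protoalgebraic.*

(b) *Some formula $\eta(x)$ satisfies $\eta(a)\in D\iff a\notin D$ for all $a\in A$.*

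(c) *The variety generated by $(A,B)$ omits the types **1** and **5** of tame congruence theory. This holds in particular if it is congruence modular* [10, Theorem 8.5].

*Proof.* If there is no monotone submatrix, we are done. Otherwise let $S$ be one, witnessed by $R$ and $(u,e)$.

Under (a), $R$ contains $(\pi(u,u),\pi(e,u))$ for all $\pi\in\Pi$. So $\Pi(e,u)\subseteq D$ and hence $u\in D$, a contradiction. Under (b), the pair $(\eta(u),\eta(e))\in R$ contradicts the definition of a simulation.

Under (c), define $a\sim b$ on $S$ to mean that $q(a)\in D\iff q(b)\in D$ for all unary polynomials $q$ of $S$. This is a congruence, and $S\cap D$ is a union of its classes. We use two facts from [10, Chapters 4, 5, and 7], in the manner of work on circuits over finite algebras [12].

- A finite algebra with a prime quotient of type **3** or **4** has a two-element subset on which two polynomials act as meet and join.
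- A finite algebra whose prime quotients all have type **2**, and whose variety omits type **1**, has a term $m$ with $m(x,x,y)=m(y,x,x)=y$.

One of these applies to $S/{\sim}$. In the first case, some unary polynomial separates the two classes, so in a suitable order they form a lattice pair. In the second case, $R$ contains $(m(u,u,e),m(u,e,e))$. Its first entry is designated and its second is not, a contradiction. ∎

## 5. Implication Problems Outside the Dichotomy

We now show that other degrees of complexity occur when arbitrary monotone submatrices are allowed.

**Theorem 5.1.**

1. *For every $d\ge1$ there is a matrix $\mathcal M_d$ with $3d+5$ values such that $\mathrm{IMP}(\mathcal M_d)$ is $\mathrm{co}\beta_d\mathrm P$-complete.*
2. *There is a matrix $\mathcal M_\ast$ with 13 values such that $\mathrm{IMP}(\mathcal M_\ast)$ is in P iff $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, and is coNP-hard iff $\mathrm P=\mathrm{NP}$. The latter equivalence also holds for polynomial-time Turing reductions.*

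The idea is as follows. Premises can describe a Boolean circuit, but they are all satisfied when every variable takes a special value $\top$. Only the conclusion can keep the inputs of the circuit away from $\top$, and it has to mention them to do so. We arrange that a short conclusion with many usable variables has a countermodel that is easy to find. Further premises can exclude such countermodels, but they make the variables they contain unusable. The value $\top$ is modelled on the absorbing designated value of Halldén's logic [9].

A *scheme* has finitely many *sorts*, one of which is $0$. Each sort $s$ has a *width* $w(s)\ge1$, and $w(0)=1$. The scheme also has finitely many symbols $f\colon s_1\times\dots\times s_r\to s$ with $r\ge1$ and $s\ne0$. The $i$th argument of $f$ is a vector of $w(s_i)$ bits. A *join* is a possibly empty disjunction of argument bits. Each symbol specifies $w(s)$ joins as its *output*, and finitely many equations between joins as its *tests*.

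A scheme determines two matrices, called *strict* and *lax*. For each sort $s$, let $A_s$ consist of a separate copy of $\{0,1\}^{w(s)}$ and a value $\bot_s$. Add two values $\top$ and $\mathsf F$, and regard each as having a sort of its own. The designated values are $\top$ and all bit vectors. The symbol $f$ is interpreted by
$$f(a_1,\dots,a_r)=\begin{cases}\top&\text{if some }a_i\notin A_{s_i},\\ \bot_s&\text{otherwise, if some }a_i=\bot_{s_i}\text{ or a test fails},\\ \text{the output}&\text{otherwise.}\end{cases}$$
For $a\in A_s$, put $a^*=1$ if $a=\bot_s$, and $a^*=0$ otherwise. There is one further connective $g$, based on Lewis's function $x\wedge\neg y$.

- If $a\notin A_0$ or $b\notin A_0$, then $g(a,b,c)=\top$.
- If $a,b,c\in A_0$, then $g(a,b,c)$ is $\top$ if $c^*=a^*\wedge\neg b^*$, and $\mathsf F$ otherwise.
- If $a,b\in A_0$ and $c\notin A_0$, then $g(a,b,c)$ is $\mathsf F$ in the strict matrix and $\top$ in the lax matrix.

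A *typing* $\tau$ assigns sorts to a finite set of variables. An assignment *respects* $\tau$ if it gives these variables values of their sorts. A *$\tau$-term*, or simply a *term*, is one of these variables or a well-sorted formula over them that does not contain $g$.

By substituting outputs, we regard the tests at all nodes of a term as equations between disjunctions of bits of its variables. These equations can be computed in polynomial time, and they hold when all bits are $0$. The following facts are immediate by induction.

- **(F1)** No compound formula takes a value in $A_0$.
- **(F2)** A formula whose outermost symbol belongs to the scheme has a value other than $\top$ iff it is a term for the typing induced by the assignment. At most one typing of its variables makes it a term, and this typing can be found in polynomial time.
- **(F3)** An assignment respecting $\tau$ satisfies a $\tau$-term iff it gives all variables of the term designated values and all tests of the term hold.

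A variable of a term is *balanced* if each of its bits occurs, in each test of the term, on both sides or on neither. It is then also balanced in every subterm that contains it. Let $\nu(N)$ be the largest number of balanced variables in a term with at most $N$ leaves. The next two lemmas relate the implication problem to balanced variables.

**Lemma 5.2.** *Fix the strict or the lax matrix of a scheme. Given an instance $(\Gamma,\varphi)$ of length $N$, one can in polynomial time either decide it, or compute a system $\mathcal E$ of Boolean equations of the forms $z=x\wedge\neg y$ and $x=0$ together with a set $Y$ of variables, such that:*

(a) *$|Y|\le\nu(N)$;*

(b) *$\Gamma\not\models\varphi$ iff $\mathcal E$ has a solution that is not identically $0$ on $Y$;*

(c) *a solution is determined by its values on $Y$ and is computable from them in polynomial time. In the lax case, $\mathcal E$ contains $x=0$ for each of its variables $x\notin Y$.*

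*Proof.* We first simplify the premises relative to a given typing $\tau$ of a set $X_0$. Start with $X=X_0$. In the lax case, leave $X$ unchanged. In the strict case, consider the premises $g(x,y,\psi)$ in which $x,y\in X$ have sort $0$. As long as such a premise has a variable $\psi\notin X$ as its third argument, add $\psi$ to $X$ with sort $0$. If afterwards the third argument of such a premise is not a variable of sort $0$, then by (F1) no model of $\Gamma$ respects $\tau$, and we discard $\tau$.

Let $\Gamma_1$ consist of the premises that are $\tau$-terms for the resulting typing of $X$. Let $\Gamma_2$ consist of the premises $g(x,y,z)$ in which $x,y,z\in X$ have sort $0$. We claim:

> (∗) An assignment to $X_0$ that respects $\tau$ extends to a model of $\Gamma$ iff it extends to an assignment to $X$ that respects $\tau$ and satisfies $\Gamma_1\cup\Gamma_2$.

For the forward direction, strictness forces each added variable to have sort $0$. For the converse, give all variables outside $X$ the value $\top$. By (F1), (F2), and the definition of $g$, every premise outside $\Gamma_1\cup\Gamma_2$ then has the value $\top$.

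Every test is a conjunction of dual Horn clauses. So we can decide in polynomial time whether a set of tests is satisfiable with some bits prescribed. Hence we can also decide whether it implies another test.

*Case 1: $\varphi$ is a variable or begins with $g$.* Let $X_0$ consist of $\varphi$ itself if it is a variable, and of the variables that are immediate arguments of $\varphi$ otherwise. By (F1), the value of $\varphi$ depends only on these at most three variables. For each falsifying assignment to $X_0$, carry out the simplification with the induced typing. For each added variable $z$, the value $z^*$ is determined by the premise that caused its addition. We check that these values satisfy $\Gamma_2$ and that all variables of $\Gamma_1$ are designated. We then check that the tests of $\Gamma_1$ are satisfiable with the bits of $X_0$ prescribed. By (∗) and (F3), this decides the instance.

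*Case 2: $\varphi$ begins with a symbol of the scheme.* If no typing makes $\varphi$ a term, it is a tautology. Otherwise every countermodel respects the unique such typing $\tau$ of the set $X_0$ of variables of $\varphi$. Carry out the simplification. If $\tau$ is discarded, then $\Gamma\models\varphi$.

Suppose that the tests of $\Gamma_1$ do not imply those of $\varphi$. Then some assignment of bit vectors to $X$ satisfies $\Gamma_1$ and falsifies $\varphi$. It also satisfies $\Gamma_2$, since $0=0\wedge\neg0$. So $\Gamma\not\models\varphi$.

Suppose now that the tests of $\Gamma_1$ imply those of $\varphi$. Let $Y$ be the set of variables of $\varphi$ that do not occur in $\Gamma_1$. Set one bit of a variable in $Y$ to $1$, and all other bits to $0$. This satisfies the tests of $\Gamma_1$, and therefore those of $\varphi$. Hence every variable in $Y$ is balanced in $\varphi$, which proves (a).

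Let $\mathcal E$ be the system over $X$ that contains $z=x\wedge\neg y$ for each $g(x,y,z)\in\Gamma_2$, and $x=0$ for each variable $x$ of $\Gamma_1$. If $\sigma$ is a countermodel, then $x\mapsto\sigma(x)^*$ solves $\mathcal E$. This solution is not identically $0$ on $Y$. Otherwise all variables of $\varphi$ would be designated and its tests would hold, so $\sigma$ would satisfy $\varphi$ by (F3).

Conversely, take a solution that is not identically $0$ on $Y$. Give $x$ the value $\bot_{\tau(x)}$ if the solution has $x=1$, and the zero vector otherwise. This satisfies $\Gamma_1\cup\Gamma_2$ and falsifies $\varphi$. With (∗) we obtain (b).

For (c), the variables in $X_0\setminus Y$ are $0$, and the added variables can be computed in the order of their addition. In the lax case none are added. ∎

In the next lemma, circuits use the constant $1$ and gates $x\wedge\neg y$. Every Boolean circuit can be put into this form with a linear increase in size.

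**Lemma 5.3.** *Let $C$ be a circuit with $n$ inputs and $m$ gates. Let $\psi$ be a compound term all of whose variables are balanced. Suppose that $\psi$ has at least $n+1$ variables of sort $0$ in the strict case, or at least $n+m+2$ in the lax case. From $C$ and $\psi$ one can compute in polynomial time an instance $(\Gamma,\varphi)$ such that $C$ is satisfiable iff $\Gamma\not\models\varphi$.*

*Proof.* Take new variables: $t$ for the constant $1$, one for each input and each gate, and a further variable $o$. In the lax case, let $W$ contain all of them. In the strict case, let $W$ contain only $t$ and the inputs. Obtain $\varphi$ by mapping the variables of sort $0$ in $\psi$ onto $W$. The tests of $\psi$ hold identically, and so do those of $\varphi$.

The set $\Gamma$ contains every variable of $\varphi$ whose sort is not $0$. It also contains
$$g(t,t,o),\qquad g(w,t,o)\ \ (w\in W),\qquad g(t,\mathit{out},o),$$
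where $\mathit{out}$ is the output of $C$, and it contains $g(x,y,z)$ for every gate $z=x\wedge\neg y$.

In a countermodel, all variables in $W$ have sort $0$ by (F2). In the strict case the premises then force the same for $o$ and for the gates. By (F3), $w^*=1$ for some $w\in W$. The displayed premises give, in turn, $o^*=0$, $t^*=1$, and $\mathit{out}^*=1$. So the starred values form an accepting computation of $C$.

Conversely, take an accepting computation. Assign $\bot_0$ to $t$ and to all inputs and gates with value $1$. Assign the zero vector of the appropriate sort to every other variable. This is a countermodel. ∎

It remains to choose the schemes. The scheme $\mathcal S_d$ has the sorts $0,\dots,d$, all of width $1$. For $1\le i\le d$ it has a symbol
$$f_i\colon i\times i\times(i-1)\to i,$$
where $f_i(x,y,z)$ has the output $x\vee y\vee z$ and the test $x=y$.

**Lemma 5.4.** *The scheme $\mathcal S_d$ satisfies $\nu(N)\le(1+\log N)^d$. For fixed $d$ and every $m\ge1$, one can construct in time $2^{O(m)}$ a compound term with $m^d$ variables of sort $0$ in which all variables are balanced.*

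*Proof.* The output of a term is the disjunction of all its variables. So a balanced variable occurs in the first argument of a node iff it occurs in the second.

We show by induction on $i$ that a term of sort $i$ with at most $N$ leaves has at most $(1+\log N)^i$ balanced variables. A term of sort $0$ is a variable. For $i>0$, walk down from the root, always entering the smaller of the first two arguments. The walk reaches a variable after at most $\log N$ steps. Every other balanced variable occurs in the third argument of a node on the walk. Their total number is thus at most
$$1+\log N\cdot(1+\log N)^{i-1}\le(1+\log N)^i.$$

The construction is also inductive, starting from a single variable of sort $0$. Let $\psi_1,\dots,\psi_m$ be copies of the term of sort $i-1$ on disjoint sets of variables. Let $\chi_0$ be a new variable of sort $i$, and put $\chi_j=f_i(\chi_{j-1},\chi_{j-1},\psi_j)$. The term $\chi_m$ has $m^i$ variables of sort $0$ and at most $2^{m+1}$ times as many leaves as $\psi_1$. Each of its tests has identical sides. ∎

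The scheme $\mathcal S_\ast$ has sorts $0$ and $1$ of width $1$, and a sort $2$ of width $2$. Its symbols are as follows.

| Symbol | Sorts | Output | Tests |
|---|---|---|---|
| $\mathrm{in}(x)$ | $0\to1$ | $x$ | none |
| $\mathrm{nil}(t,t')$ | $1\times1\to2$ | $(0,\ t\vee t')$ | none |
| $\mathrm{cons}((l,s),x,t,t')$ | $2\times0\times1\times1\to2$ | $(l\vee x,\ t\vee t')$ | $l\vee s=t\vee t'$ and $x\vee t\vee t'=t\vee t'$ |
| $\mathrm{close}((l,s))$ | $2\to1$ | $l\vee s$ | $l=l\vee s$ |

**Lemma 5.5.** *The scheme $\mathcal S_\ast$ satisfies $\nu(N)\le2^{O(\sqrt{\log N})}$. For every $j\ge1$, one can construct in time $2^{O(j^2)}$ a compound term with $2^j$ variables of sort $0$ in which all variables are balanced.*

*Proof.* Fix a term, and let $Y$ be the set of its balanced variables. For a subterm $\psi$, let $Y(\psi)$ be the set of members of $Y$ that occur in $\psi$.

Every bit of a variable in $Y(\psi)$ occurs in some component of the output of $\psi$. This follows by induction. The only argument bit that an output omits is the bit $s$ of $\mathrm{cons}$. By the first test of $\mathrm{cons}$, any bit of a balanced variable that occurs in $s$ also occurs in $t\vee t'$.

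For a subterm $\psi=\mathrm{cons}(\lambda,x,\chi,\chi')$, the two tests now give
$$Y(\psi)=Y(\lambda)=Y(\chi)\cup Y(\chi').\tag{2}$$

We claim that a subterm $\psi$ of sort $1$ with $|Y(\psi)|>2^j$ has at least $2^{j(j+1)/2}$ leaves. This is trivial for $j=0$. For $j\ge1$, we must have $\psi=\mathrm{close}(\lambda)$. The term $\lambda$ is a chain of $m\ge0$ nodes labelled $\mathrm{cons}$ that ends in a variable or in a node labelled $\mathrm{nil}$. The first component of its output involves at most $m+1$ variables. By the test of $\mathrm{close}$, it involves all of $Y(\psi)$. Hence $m\ge2^j$.

By (2), each of these $m$ nodes has an argument of sort $1$ that contains more than $2^{j-1}$ members of $Y$. These arguments are disjoint subtrees. By induction, $\psi$ has at least $2^j\cdot2^{(j-1)j/2}$ leaves, which proves the claim.

A compound term of sort $2$ has an argument of sort $1$ that contains at least half of its balanced variables. This is clear for $\mathrm{nil}$ and follows from (2) for $\mathrm{cons}$. The bound on $\nu$ follows.

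For the construction, use $\mathrm{in}(x)$ for a single variable. Given $V=\{x_1,\dots,x_{2^j}\}$, let $\chi,\chi'$ be the terms for its two halves. Put
$$\lambda_0=\mathrm{nil}(\chi,\chi'),\qquad \lambda_i=\mathrm{cons}(\lambda_{i-1},x_i,\chi,\chi'),$$
and take $\mathrm{close}(\lambda_{2^j})$. Its output is $\bigvee V$, and every new test has $\bigvee V$ on both sides. The number $L_j$ of leaves satisfies
$$L_j=2(2^j+1)L_{j-1}+2^j\le2^{j+2}L_{j-1},$$
so $L_j\le2^{O(j^2)}$. ∎

*Proof of Theorem 5.1.* For the first part, let $\mathcal M_d$ be the strict matrix of $\mathcal S_d$. It has $3(d+1)+2$ values. To recognize non-implication, run the algorithm of Lemma 5.2, guess the values on $Y$, and check the system. By Lemma 5.4, this uses $O(\log^dN)$ nondeterministic bits.

For hardness, take a language in $\beta_d\mathrm P$. An input of length $n$ can be turned in polynomial time into a circuit with $O(\log^dn)$ inputs that is satisfiable iff the input belongs to the language. Lemma 5.4 with $m=O(\log n)$ provides a suitable term in polynomial time. Lemma 5.3 completes the reduction.

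For the second part, let $\mathcal M_\ast$ be the lax matrix of $\mathcal S_\ast$. It has $3+3+5+2=13$ values. In the system from Lemma 5.2, replace the variables outside $Y$ by $0$ and delete repeated equations. Only $O((|Y|+1)^3)$ equations remain. Together with Lemmas 5.3 and 5.5, this gives two reductions.

(A) The complement of $\mathrm{IMP}(\mathcal M_\ast)$ reduces in polynomial time to SAT, and instances of length $N$ are mapped to instances of length $2^{O(\sqrt{\log N})}$.

(B) SAT reduces to the complement of $\mathrm{IMP}(\mathcal M_\ast)$ in time $n^{O(\log n)}$.

If $\mathrm{IMP}(\mathcal M_\ast)\in\mathrm P$, then (B) gives $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. Conversely, if SAT is solvable in time $2^{O(\log^2n)}$, then the instances produced by (A) are solvable in time $2^{O(\log N)}$.

Suppose that $\mathrm{IMP}(\mathcal M_\ast)$ is coNP-hard under Turing reductions. By (A), SAT can then be decided in some time $n^c$ with queries to SAT whose length is at most $\sqrt n$ for all large $n$. We apply the standard recursion, answering the queries by the same algorithm. Its running time satisfies $T(n)\le n^c(1+T(\sqrt n))$ for large $n$, so $T(n)=O(n^{3c})$ and $\mathrm P=\mathrm{NP}$. Conversely, if $\mathrm P=\mathrm{NP}$, then every problem with both positive and negative instances is coNP-hard. ∎

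**Corollary 5.6.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$, the problem $\mathrm{IMP}(\mathcal M_\ast)$ is neither in P nor coNP-complete. Under ETH, the problems $\mathrm{IMP}(\mathcal M_d)$ with $d\ge2$ form a strictly ascending chain of degrees between P and the coNP-complete problems.*

*Proof.* The first statement is immediate. For the second, $\mathrm{IMP}(\mathcal M_1)$ is in P, and $\mathrm{IMP}(\mathcal M_d)$ reduces to $\mathrm{IMP}(\mathcal M_{d+1})$ by completeness.

By Lemmas 5.3 and 5.4, 3-SAT with $n$ variables reduces to the complement of $\mathrm{IMP}(\mathcal M_{d+1})$ in time $2^{O(n^{1/(d+1)})}$. On the other hand, $\mathrm{IMP}(\mathcal M_d)$ is solvable in time $2^{O(\log^dN)}$. A reduction from $\mathrm{IMP}(\mathcal M_{d+1})$ to $\mathrm{IMP}(\mathcal M_d)$ would thus solve 3-SAT in time $2^{O(n^{d/(d+1)})}$, contrary to ETH. So the chain is strict, and no member is coNP-complete. ∎

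## 6. Conclusion

The dichotomy for Boolean implication extends to all finite matrices whose monotone submatrices are essentially two-valued, and to all finite matrices whose algebra lies in a congruence modular variety. Unlike the dichotomy for constraint satisfaction, it does not extend to all finite domains unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.

Two questions remain open. We do not know whether $\mathrm P\ne\mathrm{NP}$ alone yields a finite matrix of intermediate complexity. We also do not know the least number of truth values at which the dichotomy fails. Under ETH it is at least three by [2], and at most eleven by the matrix $\mathcal M_2$.
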